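# Tight Computational Bounds on Distribution-Independent Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Kanade (2012) showed that a concept class can be learnable from polynomially many statistical queries (SQs) and yet have no efficient SQ learner. Assuming $\mathsf{RP}\ne\mathsf{NP}$, they gave one such class for the uniform distribution and another for distribution-independent learning. For correlational statistical queries (CSQs), which capture evolvability, they needed the stronger assumption that $\mathsf{W[P]}$ is intractable.

We strengthen all three separations. Assume $\mathsf{RP}\neq\mathsf{NP}$ and fix any constant $c$. We construct a class that is learnable *distribution-independently* from polynomially many SQs, but for which no efficient SQ learner reaches error $1/2-n^{-c}$ even over the *uniform* distribution. Under the same assumption, and at the same error, we prove the separation for distribution-independent CSQ learning. The query-efficient learners for both classes use only queries computed by polynomial-size circuits.

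For such learners, and classes recognizable in the polynomial hierarchy, we show that the assumption is necessary. Thus each separation is equivalent to $\mathsf{RP}\ne\mathsf{NP}$. We also show that the two separations cannot be merged: a class of polynomial distribution-independent CSQ query complexity has an efficient non-uniform learner over every fixed distribution.

**Keywords:** statistical queries, correlational queries, NP-hardness, evolvability, extractors

## 1. Introduction

A learner in the statistical query model (Kearns, 1998) sees its data only through approximate averages. For an unknown target $f$ and distribution $D$, it names a bounded function $\psi$ and a tolerance $\tau$, and receives $\mathbb{E}_{x\sim D}[\psi(x,f(x))]$ up to error $\tau$. Nearly all lower bounds in this model count queries. This paper concerns what that count misses, namely the time needed to choose the queries and to use the answers.

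**Query complexity:** Over a fixed distribution, the number of queries needed was characterized by Blum et al. (1994) for weak learning, and by Feldman (2009b) and Szörényi (2009), among others, for strong learning. Feldman (2017) characterized the distribution-independent case. He also showed that it can require exponentially more queries than any one known distribution does. Patel (2026) recently showed that distribution-independent SQ learnability does not imply a representation by halfspaces of polynomial dimension.

**Evolvability:** A query is *correlational* if it has the form $\psi(x,\ell)=\ell\,\phi(x)$ (Bshouty and Feldman, 2002). Efficient learning from such queries is equivalent to evolvability in the model of Valiant (2009), as shown by Feldman (2008). Conjunctions need superpolynomially many of these queries when the distribution is unknown (Feldman, 2011). Kanade (2011) found computational obstacles to evolvability, assuming that polynomial-size circuits are not PAC learnable.

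**Queries versus time:** The closest work is that of Feldman and Kanade (2012), cited below as FK. To our knowledge, their three separations between query complexity and running time are the strongest known for these models. Blanc et al. (2025) base tradeoffs between time and *sample size* in PAC learning on worst-case hardness of $\mathsf{NP}$.

The results of FK leave three questions open.

1. Can a class be easy in queries for all distributions and hard in time for a single fixed one? Neither of their two SQ classes has both properties. The first consists of arbitrary parities on half of its domain, so some distributions force exponentially many queries. The second is exponentially close to constant over the uniform distribution.
2. Does the CSQ separation follow from $\mathsf{RP}\ne\mathsf{NP}$? Their proof assumes that $\mathsf{W[P]}$ has no randomized fixed-parameter algorithms. It also needs error exponentially small in the parameter.
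3. Is the assumption necessary for distribution-independent learning? Their upper bound with an $\mathsf{NP}$ oracle uses unlabeled samples. These make the model strictly stronger (Feldman, 2017) and erase the difference between SQ and CSQ.

### 1.1. Overview of Our Results

Call a learner *succinct* if it asks polynomially many queries of inverse-polynomial tolerance, and its queries and hypothesis are polynomial-size circuits. Its running time is unrestricted. We answer all three questions affirmatively for succinct learners.

| | Few queries suffice for | No efficient learner for | Assumption |
|---|---|---|---|
| FK | SQ, uniform distribution | SQ, uniform distribution | $\mathsf{RP}\ne\mathsf{NP}$ |
| FK | SQ, all distributions | SQ, all distributions | $\mathsf{RP}\ne\mathsf{NP}$ |
| Theorems 4, 5 | SQ, **all distributions** | SQ, **uniform distribution**, error $1/2-n^{-c}$ | $\mathsf{RP}\ne\mathsf{NP}$ |
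| FK | CSQ, all distributions | CSQ, all distributions, vanishing error | $\mathsf{W[P]}$ intractable |
| Theorems 6, 7 | CSQ, all distributions | CSQ, all distributions, error $1/2-n^{-c}$ | $\mathsf{RP}\ne\mathsf{NP}$ |

As with the classes of FK, the valid concept names of our classes form a language in $\mathsf{coNP}$.

**Lower bounds:** We keep the plan of FK. A concept exposes a formula $z$ and hides its first satisfying assignment $y$. A reduction then extracts $y$ from the large Fourier coefficients of the learner's queries.

For the SQ separation, the parity that hides $y$ must occupy almost the whole cube, yet no distribution may be able to conceal $z$ while keeping the problem hard. We use an extractor to choose a small region, depending on $z$, on which the concept is constant. Under any distribution, either the negative examples lie mostly on a short identifiable list of points, or they narrow $z$ down to a short list.

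For the CSQ separation, we hide $y$ in an integer equation $t=\langle y,x\rangle$. This is a quadratic threshold function with small weights, which lets correlational queries locate $z$. Following the approach of Feldman (2011), we choose a distribution that cancels the low frequencies of the concept. The remaining frequencies can be list-decoded in polynomial time, and each determines all of $y$.

**Upper bounds:** Theorem 9 turns any succinct distribution-independent learner for a class in $\mathsf P$ into a polynomial-time learner with an $\mathsf{NP}$ oracle. It uses no unlabeled samples, and it keeps queries correlational if they were so. Its relativized form shows that our assumption is necessary (Corollary 10). Theorem 11 shows that a class of polynomial distribution-independent CSQ query complexity is never hard, for non-uniform learners, over a fixed distribution.

**Organization:** Sections 2 and 3 give the tools and definitions. Section 4 presents the two constructions, whose proofs are in the appendices. Section 5 proves the upper bounds.

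## 2. Notation and Preliminaries

### 2.1. Notation

Strings are over $\{0,1\}$, and concepts take values in $\{-1,1\}$. We write $\langle y,x\rangle=\sum_i y_ix_i$ for the inner product over the integers, and $\mathsf{PAR}_y(x)=(-1)^{\langle y,x\rangle}$. The indicator of an event $E$ is $\mathbf 1[E]$. Throughout, $c\ge1$ is a fixed integer and $n$ is sufficiently large in terms of $c$. Polynomials may depend on $c$.

### 2.2. Fourier Analysis

If vectors $u_1,\dots,u_k$ in an inner product space have Gram matrix $A$, then every vector $v$ satisfies
$$\sum_i|\langle u_i,v\rangle|^2\le\|A\|\,\|v\|^2, \tag{1}$$
where $\|A\|$ is the operator norm. Because of (1), the prefix search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) also works for nearly orthogonal characters. Appendix A proves the version we need.

**Lemma 1** *Let $\Omega,\Omega'$ be integer intervals of size $\mathrm{poly}(n)$, and let $(x,t)$ be uniform on $\Omega^n\times\Omega'$. Let $\xi:\Omega\to\mathbb C$ satisfy $|\xi|\equiv1$ and $|\mathbb E\,\xi(x_1)|\le1/n$. For $y\in\{0,1\}^n$ put $\chi_y(x)=\prod_i\xi(x_i)^{y_i}$.*

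*There is a randomized algorithm that, given access to $\xi$ and to a function $g(x,t)$ with $|g|\le1$, runs in time $\mathrm{poly}(n,1/\theta,1/\delta)$ and outputs a list. With probability at least $1-\delta$, the list contains every $y$ with $|\mathbb E[g\chi_y]|\ge\theta$.*

### 2.3. Extractors and Sampling

We use the following special case of a standard extractor construction.

**Theorem 2** *(Guruswami et al., 2009) There is an absolute constant $a$ such that, for all $2\le 2m\le n$, there is a map $\mathsf{Ext}:\{0,1\}^n\times\{1,\dots,L\}\to\{0,1\}^m$ with $L\le n^a$, computable in time $\mathrm{poly}(n)$, with the following property. If $x$ is uniform on a set of at least $2^{2m}$ strings and $i$ is independent and uniform, then $\mathsf{Ext}(x,i)$ is within total variation distance $1/4$ of uniform.*

We also use the sampler of Jerrum et al. (1986), in its relativized form. Given a satisfiable circuit with oracle gates for a language $R$, a randomized algorithm with an $\mathsf{NP}^R$ oracle can sample within total variation distance $\delta$ of the uniform distribution on its accepted inputs. The time is polynomial in the circuit size and $1/\delta$.

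## 3. Statistical Query Learning Models

A concept class $C$ consists of sets $C_n$ of concepts over domains $X_n$. Points and concept names are strings of length $\mathrm{poly}(n)$. Membership in $X_n$, and the value of a named concept at a point, are computable in polynomial time. Let $R_C$ be the language of pairs $(1^n,r)$ such that $r$ is a valid name of a concept in $C_n$. We say that $C$ belongs to a complexity class if $R_C$ does.

A query is a function $\psi:X_n\times\{-1,1\}\to[-1,1]$ together with a tolerance $\tau$. An answer is *valid* if it is within $\tau$ of $\mathbb E_D[\psi(x,f(x))]$. In the CSQ model only correlational queries are admissible. A hypothesis $h$ has error $\Pr_D[h\ne f]=(1-\mathbb E_D[hf])/2$, so its error can be measured by the correlational query $\psi_h(x,\ell)=\ell h(x)$.

**Definition 1 (Learners)** *A learner for $C$ over $D$ receives $n$ and $\epsilon$. For every $f\in C_n$ and every oracle giving valid answers, it outputs a hypothesis of error at most $\epsilon$ with probability at least $2/3$. It is* distribution-independent *if it does so for every $D$.*

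**Definition 2 (Resources)** *A learner has* polynomial query complexity *if it asks at most $p$ queries, each of tolerance at least $1/p$, for some $p=\mathrm{poly}(n,1/\epsilon)$. It is* succinct *if, in addition, its queries and hypothesis are circuits described by at most $p$ bits. It is* efficient *if it is also a uniform randomized polynomial-time algorithm.*

A query circuit outputs a binary fraction, clipped to $[-1,1]$. Queries and hypotheses never contain oracle gates, even when the learner has an $\mathsf{NP}$ oracle.

## 4. Computational Lower Bounds

If $z\in\{0,1\}^n$ encodes a satisfiable 3-CNF formula, let $s(z)\in\{0,1\}^n$ be its lexicographically first satisfying assignment, padded with zeros. Otherwise $s(z)$ is undefined. The graph of $s$ is in $\mathsf{coNP}$, and $s$ can be computed in polynomial time with an $\mathsf{NP}$ oracle.

Call $s$ *listable* if some randomized polynomial-time algorithm, on every $z$ in the domain of $s$, outputs a list that contains $s(z)$ with probability at least $1/2$. The entries of a list can be checked against the formula. So if $s$ is listable, then $\mathsf{RP}=\mathsf{NP}$.

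Both classes below are named by the pairs $(z,s(z))$ and are therefore in $\mathsf{coNP}$.

### 4.1. Distribution-Independent SQ Learning versus the Uniform Distribution

We need a family of sets in which intersections are rare, but any sufficiently many members cover more than half of the universe.

**Lemma 3** *There are $M,K\le\mathrm{poly}(n)$ and a polynomial-time map $\Gamma$ from $\{0,1\}^n$ to subsets of an $M$-element universe such that:*

*(a) every set $T$ with $|T|\le M/2$ contains $\Gamma(x)$ for at most $K$ strings $x$;*

*(b) for every $z$, a uniform $x$ satisfies $\Gamma(x)\cap\Gamma(z)\neq\emptyset$ with probability at most $n^{-c}$.*

For $z,y\in\{0,1\}^n$, define a concept on $\{0,1\}^n$ by
$$f_{z,y}(x)=\begin{cases}\mathsf{PAR}_y(x)&\text{if }\Gamma(x)\cap\Gamma(z)=\emptyset,\\ 1&\text{otherwise,}\end{cases}$$
and let $F_c=\{f_{z,s(z)}: z\text{ is satisfiable}\}$.

The learner finds the set $T$ of universe elements that are noticeably covered by negative examples. This set avoids $\Gamma(z)$. If $T$ is large, property (a) applied to its complement leaves few candidates for $z$. If $T$ is small, property (a) applied to $T$ leaves few negative points that matter. On the other hand, property (b) says that over the uniform distribution the concept is nearly a parity. The proofs are in Appendix B.

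**Theorem 4** *$F_c$ has a deterministic distribution-independent SQ learner that uses two rounds of queries and runs in polynomial time with an $\mathsf{NP}$ oracle. In particular, this learner is succinct.*

**Theorem 5** *If an efficient SQ algorithm learns $F_c$ to error $1/2-n^{-c}$ over the uniform distribution, then $\mathsf{RP}=\mathsf{NP}$.*

For non-uniform learners the same reduction gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. In that form the error bound is the best one can ask for: every class of polynomial query complexity is learnable by polynomial-size circuits with *some* inverse-polynomial advantage over a fixed distribution (FK, Theorem 1). So the class has to depend on $c$.

### 4.2. Distribution-Independent CSQ Learning

Let $B=n^{c+3}$ and $N=nB$. A point is a triple
$$(w,x,t)\in\{0,1\}^n\times\{0,\dots,B-1\}^n\times\{0,\dots,N-1\}.$$
For $z,y\in\{0,1\}^n$, define
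$$g_{z,y}(w,x,t)=\begin{cases}-1&\text{if }w=z\text{ and }t=\langle y,x\rangle,\\ 1&\text{otherwise,}\end{cases}$$
and let $G_c=\{g_{z,s(z)}: z\text{ is satisfiable}\}$.

On points with prefix $z$, the concept is the sign of $2(t-\langle y,x\rangle)^2-1$. Hence some monomial of degree at most two correlates with it there, under any distribution, and hashing the prefix recovers $z$.

For hardness, we put nearly all the mass on $t-\langle y,x\rangle\in\{-1,0,1\}$, in the ratio $1:2:1$. After multiplication by the labels these weights form a second difference, whose low frequencies are very small. A little extra mass cancels them exactly. The proofs are in Appendix C.

**Theorem 6** *$G_c$ has a deterministic distribution-independent CSQ learner that uses two rounds of queries and runs in polynomial time with an $\mathsf{NP}$ oracle. In particular, this learner is succinct.*

**Theorem 7** *If an efficient CSQ algorithm learns $G_c$ distribution-independently to error $1/2-n^{-c}$, then $\mathsf{RP}=\mathsf{NP}$.*

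By Feldman (2008), it follows that $G_c$ is not distribution-independently evolvable unless $\mathsf{RP}=\mathsf{NP}$.

**Remark 8** *Succinctness, which the CSQ learner of FK also has, is an essential part of this separation. An unrestricted query could itself solve satisfiability. With such queries, the proof of Theorem 6 would also apply to the distribution-independent SQ class of FK, using $\mathsf{PAR}_{s(w)}(x)$ in place of the monomials. For $G_c$, all the queries needed are easy to evaluate, and the hardness lies in finding them.*

## 5. Computational Upper Bounds

### 5.1. Learning with an NP Oracle and No Samples

We use the sampling-based halving method of Bshouty et al. (1996), applied to candidates that describe both a concept and a distribution. The adversary argument inside the proof is of the kind used by Balcázar et al. (2007) and Feldman (2017).

**Theorem 9** *Suppose that $C$ has a succinct distribution-independent learner in the SQ model or in the CSQ model. Then $C$ has a distribution-independent learner in the same model that runs in randomized polynomial time with an $\mathsf{NP}^{R_C}$ oracle and succeeds with probability at least $9/10$. For $C\in\mathsf P$, an $\mathsf{NP}$ oracle suffices.*

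**Proof** Let $\mathcal A$ be the succinct learner, run with error $\epsilon/2$. Let $p$ be its resource bound, which we may take to be an integer with $p\ge2/\epsilon$. Let $Q$ consist of all admissible queries described by at most $p$ bits, together with the queries $\psi_h$ for hypotheses $h$ described by at most $p$ bits. Then $|Q|\le2^{p+2}$.

Put $\eta=1/(2p)$, and let $\Lambda$ be the set of multiples of $\eta$ in $[-1,1]$. We ask each query with tolerance $\eta/2$ and round the answer. This gives a value in $\Lambda$ within $\eta$ of the truth.

A *scenario* $\sigma$ consists of a name of a concept $f'\in C_n$ and points $x_1,\dots,x_m\in X_n$. Write
$$\sigma[\psi]=\frac1m\sum_{i=1}^m\psi(x_i,f'(x_i)).$$
By Hoeffding's inequality and a union bound, for a suitable $m=O(p/\eta^2)$ there is a scenario $\sigma^*$ that is within $\eta$ of the truth on every query in $Q$. Scenarios are encoded by $b=\mathrm{poly}(n,1/\epsilon)$ bits.

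Say that $(\psi,v)$ *refutes* $\sigma$ if $|\sigma[\psi]-v|>2\eta$. Let $V$ be the set of scenarios not refuted by any query and answer seen so far. It always contains $\sigma^*$.

*Claim.* For every nonempty multiset $S$ of scenarios, at least one of the following holds.

- (a) There is a $\psi\in Q$ such that, for every $v\in\Lambda$, the pair $(\psi,v)$ refutes at least a $1/(3p)$ fraction of $S$.
- (b) There is a hypothesis $h$ of at most $p$ bits with $\sigma[\psi_h]\ge1-\epsilon$ for at least a third of $S$.

Suppose that (a) fails. For each $\psi\in Q$, choose $v(\psi)$ refuting less than a $1/(3p)$ fraction of $S$. Run $\mathcal A$ with the answers $v(\psi)$, stopping it if it violates its resource bound. Call this the reference run.

For $\sigma\in S$, let $\mathcal O_\sigma$ answer $v(\psi)$ if this does not refute $\sigma$, and $\sigma[\psi]$ otherwise. This oracle is valid for the concept and empirical distribution of $\sigma$. So against $\mathcal O_\sigma$, with probability at least $2/3$, the learner outputs an $h$ with $\sigma[\psi_h]\ge1-\epsilon$. For each choice of coins, the reference run coincides with the run against $\mathcal O_\sigma$ for at least two thirds of $S$. Thus, with probability at least $1/3$ over the coins and a uniform $\sigma\in S$, the reference run outputs an $h$ with $\sigma[\psi_h]\ge 1-\epsilon$. Fixing the coins gives (b) and proves the claim.

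Our learner works in rounds. It draws a multiset $S$ of independent, nearly uniform samples from $V$, using the sampler of Section 2.3. Conditions (a) and (b) can be checked in polynomial time for a given $\psi$ or $h$, so the oracle finds a witness for one of them.

In case (a) the learner asks $\psi$. In case (b) it asks $\psi_h$. If the answer is at least $1-\epsilon-2\eta$, it outputs $h$. This is correct, because the true correlation is then at least $1-\epsilon-3\eta\ge1-2\epsilon$. Otherwise the answer refutes at least a third of $S$. So every round that does not halt refutes at least a $1/(3p)$ fraction of $S$.

Take $|S|=O(p^2\log(|Q||\Lambda|/\delta))$ and sampling error $\delta/|S|$. Except with probability $2\delta$, every pair in $Q\times\Lambda$ refutes fractions of $S$ and of $V$ that differ by at most $1/(6p)$. A round that does not halt then multiplies $|V|$ by at most $1-1/(6p)$. Since $1\le|V|\le2^b$, there are at most $6pb$ such rounds. Choosing $\delta=1/(20(6pb+1))$ completes the proof. ■

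**Corollary 10** *The following are equivalent.*

1. *$\mathsf{RP}\ne\mathsf{NP}$.*
2. *Some class in $\mathsf{PH}$ has a succinct distribution-independent SQ learner, but no efficient SQ learner over the uniform distribution.*
3. *Some class in $\mathsf{PH}$ has a succinct distribution-independent SQ learner, but no efficient one.*
4. *Some class in $\mathsf{PH}$ has a succinct distribution-independent CSQ learner, but no efficient one.*

*The same holds with $\mathsf{coNP}$ in place of $\mathsf{PH}$.*

**Proof** By Theorems 4–7, statement 1 implies the others, with classes in $\mathsf{coNP}$. If $\mathsf{RP}=\mathsf{NP}$, then $\mathsf{PH}\subseteq\mathsf{BPP}$ (Zachos, 1988). For $C\in\mathsf{PH}$, the oracle in Theorem 9 can then be simulated with negligible error, so statements 2–4 fail. ■

### 5.2. Correlational Queries and Fixed Distributions

One might hope for a single class with the learner of Theorem 6 and the hardness of Theorem 5. For hardness against non-uniform learners, this is impossible even with unrestricted queries. The proof combines a greedy choice of nearly orthogonal functions (Blum et al., 1994) with a clipped descent like that of Feldman (2009b).

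**Theorem 11** *Suppose that $C$ has a distribution-independent CSQ learner of polynomial query complexity. Then for every $D$, the class $C$ is SQ learnable over $D$ to error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$, given $\mathrm{poly}(n,1/\epsilon)$ bits of advice that depend only on $n$, $\epsilon$ and $D$.*

**Proof** Run the CSQ learner with error $1/4$ and resource bound $p\ge2$. Answer every query with $0$, and stop the run if it violates the bound. Collect the query functions and the hypothesis, pad with zero functions to $p+1$ functions on $X_n$, and let $\phi$ be a uniformly random one of them.

Fix any $f\in C_n$ and any distribution $D'$, and compare this run with a run against a valid oracle that answers $0$ whenever it may. Either the runs diverge at a query of correlation more than $1/p$ in absolute value, or they have the same output. So with probability at least $2/3$, a collected function has correlation at least $1/p$ in absolute value with $f$. Hence
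$$\mathbb E_\phi\big[(\mathbb E_{D'}[f\phi])^2\big]\ge\gamma:=\frac{2}{3p^2(p+1)}.$$
Write $\langle u,v\rangle_D=\mathbb E_D[uv]$. If $uf\ge0$ everywhere and $\mathbb E_D|u|\ge\epsilon/2$, then taking $D'$ proportional to $|u|D$ gives
$$\mathbb E_\phi\big[\langle u,\phi\rangle_D^2\big]\ge\rho:=\gamma\epsilon^2/4. \tag{2}$$

*The advice.* Let $\tau\in(\rho/12,\rho/6]$ be a power of two. A *combination* of $u_1,\dots,u_k$ is a function $H=\tau\sum_i a_iu_i$ with integer coefficients and $\sum_i|a_i|\le\tau^{-2}$. Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and put
$$r_{f,H}=(f-\mathrm{clip}(H))/2.$$
Then $0\le fr_{f,H}\le1$ everywhere, and $|r_{f,H}|\ge1/2$ wherever $\mathrm{sign}(H)\ne f$.

Start with the empty list. Suppose that there are $f\in C_n$ and a combination $H$ of the current list such that $\mathrm{sign}(H)$ has error greater than $\epsilon$ for $f$, while $|\langle r_{f,H},u_i\rangle_D|\le3\tau$ for all $i$. Then append $r_{f,H}$ to the list, and repeat.

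Every listed function satisfies (2). After $k$ steps the Gram matrix has norm at most $1+3\tau k\le1+k\rho/2$. Applying (1) to $\phi$ and taking expectations gives $k\rho\le1+k\rho/2$. So the process stops with $k\le2/\rho$.

The advice records the concept name and the coefficients used at each step. From it, $u_1(x),\dots,u_k(x)$ can be computed exactly and in order, using numbers of $O(k\log(1/\tau))$ bits.

*The learner.* Let $f$ be the target, and start with $H=0$. Estimate every $\langle r_{f,H},u_i\rangle_D$ within $\tau$, using the query $(\ell-\mathrm{clip}(H(x)))u_i(x)/2$. If some answer exceeds $2\tau$ in absolute value, add $\pm\tau u_i$ to $H$, with the sign of that answer, and repeat. Otherwise output $\mathrm{sign}(H)$.

To bound the number of updates, let $\mathcal L(a)=\int_a^\infty(1-\mathrm{clip}(v))\,dv$. The potential $\mathbb E_D[\mathcal L(fH)]$ is nonnegative and starts at $1/2$. The derivative $\mathcal L'$ is 1-Lipschitz, and $f\mathcal L'(fH)=-2r_{f,H}$. Each update therefore lowers the potential by at least $2\tau^2-\tau^2/2\ge\tau^2$.

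So there are fewer than $\tau^{-2}$ updates, and the final $H$ is a combination. It satisfies $|\langle r_{f,H},u_i\rangle_D|\le3\tau$ for all $i$. Since the list cannot be extended, $\mathrm{sign}(H)$ has error at most $\epsilon$. ■

**Remark 12** *The constructions of Section 4 work for any length-preserving partial function $s$. The classes always have succinct learners, and an efficient learner makes $s$ listable. If $s$ maps the padded instances of a $\mathsf{UP}$ language to their unique witnesses, we obtain both separations for classes in $\mathsf P$, assuming $\mathsf{UP}\not\subseteq\mathsf{RP}$.*

*We do not know whether $\mathsf{RP}\neq\mathsf{NP}$ suffices for classes in $\mathsf P$. Nor do we know whether statements 3 and 4 of Corollary 10 still imply statement 1 when succinctness is weakened to polynomial query complexity.*

## Appendix A. Tools for the Reductions

### A.1. Finding Large Coefficients

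**Proof** [of Lemma 1] For $u\in\{0,1\}^k$, let $\chi_u=\prod_{i\le k}\xi(x_i)^{u_i}$ and
$$W(u)=\mathbb E_{x_{>k},\,t}\Big|\mathbb E_{x_{\le k}}[g\chi_u]\Big|^2.$$
If $u$ is a prefix of $y$, then $W(u)\ge|\mathbb E[g\chi_y]|^2$ by the Cauchy–Schwarz inequality.

The Gram matrix of the $2^k$ functions $\chi_u$ is the $k$-th tensor power of a $2\times2$ matrix with unit diagonal and off-diagonal entries of modulus at most $1/n$. Its norm is therefore at most $(1+1/n)^n<3$. Applying (1) for each fixed $(x_{>k},t)$ gives $\sum_uW(u)\le3$.

Expanding the square expresses $W(u)$ as the mean of a variable of modulus at most one, using two independent copies of $x_{\le k}$. So $W(u)$ can be estimated within $\theta^2/4$ by sampling.

Starting from the empty string, extend each retained prefix by one bit in both ways. Retain the extensions whose estimate is at least $\theta^2/2$, and abort if more than $12/\theta^2$ are retained at one length. If all estimates are accurate, each retained $u$ has $W(u)\ge\theta^2/4$, so there is no abort. Moreover, every prefix of every required $y$ is retained. A union bound over the $O(n/\theta^2)$ estimates completes the proof. ■

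This algorithm needs the values of $g$ and $\xi$ only to inverse-polynomial precision, so it may be used with roots of unity.

### A.2. Simulating the Oracle

The next lemma isolates the simulation argument of FK.

**Lemma 13** *For each $z$ in the domain of $s$, fix a target $f_z$ and a distribution $D_z$. Suppose that there are numbers $E_z(\psi)$, one for each admissible query $\psi$, such that:*

*(i) given $z$ and $\psi$, one can estimate $E_z(\psi)$ within $\theta$;*

*(ii) given $z$ and $\psi$, one can produce a list that contains $s(z)$ whenever $|\mathbb E_{D_z}[\psi(x,f_z(x))]-E_z(\psi)|\ge\theta$;*

*(iii) $|E_z(\psi)|\le n^{-c}$ for every correlational $\psi$.*

*Here (i) and (ii) take time $\mathrm{poly}(n,|\psi|,1/\theta,1/\delta)$, where $|\psi|$ is the circuit size, and fail with probability at most $\delta$. If an efficient learner reaches error $1/2-n^{-c}$ on every pair $(f_z,D_z)$, then $s$ is listable.*

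**Proof** On input $z$, run the learner, stopping it if it violates its polynomial resource bounds. For a query $\psi$ of tolerance $\tau$, run (i) and (ii) with $\theta=\tau/2$, and give the estimate from (i) as the answer. If the learner outputs $h$, also run (ii) on $\psi_h$ with $\theta=n^{-c}$. Output the union of the lists. Choose $\delta$ so that all calls succeed with probability at least $5/6$.

Couple this with a second run, using the same coins, in which each invalid answer is replaced by the exact expectation. The second run has a valid oracle. So with probability at least $2/3$, it outputs a hypothesis of correlation at least $2n^{-c}$. With probability at least $1/2$, this event occurs and all calls in the first run succeed. Assume both.

If the first run gives an invalid answer to some $\psi$, then the true value differs from $E_z(\psi)$ by more than $\tau/2$. The list for $\psi$ then contains $s(z)$.

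Otherwise the two runs coincide. By (iii), the true value of $\psi_h$ exceeds $E_z(\psi_h)$ by at least $n^{-c}$. The last list then contains $s(z)$. ■

## Appendix B. Proofs for SQ Learning

**Proof** [of Lemma 3] Let $m=\lceil(2a+c)\log_2n\rceil$, with $a$ as in Theorem 2. For large $n$ we have $2m\le n$. Take the universe to be $\{0,1\}^m$, and put $M=2^m$ and $K=M^3$. Write $x=x'u$, where $u$ consists of the last $m$ bits, and define
$$\Gamma(x)=\{\mathsf{Ext}(x'0^m,i)\oplus u:\ 1\le i\le L\}.$$

For (a), suppose that $|T|\le M/2$ and that more than $M^3$ strings satisfy $\Gamma(x)\subseteq T$. More than $M^2=2^{2m}$ of them share the same $u$. On the corresponding strings $x'0^m$, every output of $\mathsf{Ext}$ lies in $T\oplus u$. The output distribution is then at distance at least $1/2$ from uniform, contradicting Theorem 2.

For (b), fix $z$ and $x'$. At most $L^2$ values of $u$ make $\Gamma(x)$ meet $\Gamma(z)$, and $L^2/M\le n^{-c}$. ■

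**Proof** [of Theorem 4] Let $f=f_{z,s(z)}$ be the target, and put $\tau=\epsilon/(4M)$. For each element $j$ of the universe, use one query of tolerance $\tau$ to estimate
$$p_j=\Pr_D[f(x)=-1\text{ and }j\in\Gamma(x)].$$
Let $T$ be the set of $j$ whose answer exceeds $\tau$. By the definition of $f$, we have $p_j=0$ for $j\in\Gamma(z)$, so $T\cap\Gamma(z)=\emptyset$. Also $p_j\le2\tau$ for every $j\notin T$.

*Case 1: $|T|\ge M/2$.* The set $\{z':\Gamma(z')\cap T=\emptyset\}$ contains $z$. It has at most $K$ elements, by Lemma 3(a) applied to the complement of $T$. Enumerate it by prefix search with the $\mathsf{NP}$ oracle, and compute $s(z')$ for each member where it is defined.

Query the correlation of each $f_{z',s(z')}$ with tolerance $\epsilon$, and output the one with the largest answer. The target is among the candidates. So the output has correlation at least $1-2\epsilon$, and hence error at most $\epsilon$.

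*Case 2: $|T|<M/2$.* The set $Y=\{x:\Gamma(x)\subseteq T\}$ has at most $K$ elements by Lemma 3(a), and can again be enumerated with the oracle. For every point outside $Y$, the set $\Gamma(x)$ contains some $j\notin T$. Therefore
$$\Pr_D[f(x)=-1\text{ and }x\notin Y]\le\sum_{j\notin T}p_j\le2\tau M=\epsilon/2.$$

For each $v\in Y$, estimate $\Pr_D[x=v\text{ and }f(x)=-1]$ within $\epsilon/(4K)$. Let $h$ equal $-1$ exactly at the points of $Y$ whose answer exceeds $\epsilon/(4K)$. All of these points are negative. Each remaining negative point of $Y$ has mass at most $\epsilon/(2K)$. So $h$ has error at most $\epsilon$.

In both cases, all queries and the hypothesis are polynomial-size circuits. ■

**Proof** [of Theorem 5] We apply Lemma 13 with $f_z=f_{z,s(z)}$ and $D_z$ uniform. Write a query as $\psi(x,\ell)=\psi_0(x)+\ell\psi_1(x)$, where $|\psi_0|,|\psi_1|\le1$. Let $I_z(x)=\mathbf 1[\Gamma(x)\cap\Gamma(z)=\emptyset]$. Then
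$$\mathbb E[\psi(x,f_z(x))]=\mathbb E[\psi_0+\psi_1(1-I_z)]+\mathbb E[\psi_1I_z\,\mathsf{PAR}_{s(z)}].$$
Let $E_z(\psi)$ be the first term on the right.

Condition (i) holds by sampling. Condition (ii) follows from Lemma 1 with $\Omega=\{0,1\}$, $\Omega'=\{0\}$, $\xi(v)=(-1)^v$ and $g=\psi_1I_z$. For a correlational query we have $\psi_0=0$, so Lemma 3(b) gives condition (iii). Thus $s$ is listable, and $\mathsf{RP}=\mathsf{NP}$. ■

## Appendix C. Proofs for CSQ Learning

### C.1. The Learner

The recovery of $z$ below follows the singleton learner of Feldman (2009a), as adapted by FK. It is also the usual bit-by-bit method for finding heavy items (Cormode and Muthukrishnan, 2005).

**Proof** [of Theorem 6] Let $g=g_{z,y}$ be the target, where $y=s(z)$. Let $\mathcal M$ be the set of monomials of degree at most two in $t/N,x_1/B,\dots,x_n/B$. These take values in $[0,1]$.

The polynomial $P=2(t-\langle y,x\rangle)^2-1$ satisfies $gP\ge1$ whenever $w=z$. Its coefficients with respect to $\mathcal M$ have absolute sum at most $2(N+nB)^2+1\le9N^2$. Put $\theta=\epsilon/(18N^2)$. If $\Pr_D[w=z]\ge\epsilon/2$, then $\mathbb E_D[gP\,\mathbf 1[w=z]]\ge\epsilon/2$, and so some $\mu\in\mathcal M$ satisfies
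$$\big|\mathbb E_D[g\,\mu\,\mathbf 1[w=z]]\big|\ge\theta. \tag{3}$$

Choose a prime $q\ge8n/\theta$ with $q=O(n/\theta)$. For $r\in\mathbb F_q$, let $\pi_r(w)=\sum_iw_ir^{i-1}\in\mathbb F_q$. For each $w\ne z$, fewer than $n$ values of $r$ give $\pi_r(w)=\pi_r(z)$. By averaging, some $r$ satisfies
$$\Pr_D[w\ne z\text{ and }\pi_r(w)=\pi_r(z)]\le\theta/8. \tag{4}$$

In the first round, for all $\mu\in\mathcal M$, all $r,v\in\mathbb F_q$ and all $i\le n$, query the correlation of
$$\mu(x,t)\cdot\mathbf 1[\pi_r(w)=v]\cdot w_i$$
with tolerance $\theta/8$. (Round the query values within $\theta/16$ and ask with tolerance $\theta/16$ to obtain circuits with binary outputs.) For each triple $(\mu,r,v)$, form a candidate string whose $i$-th bit is $1$ exactly when the $i$-th answer exceeds $\theta/2$ in absolute value.

Suppose that $\mu$ satisfies (3), that $r$ satisfies (4), and that $v=\pi_r(z)$. If $z_i=1$, the $i$-th answer has absolute value at least $3\theta/4$. If $z_i=0$, it has absolute value at most $\theta/4$. So this candidate equals $z$.

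Use the $\mathsf{NP}$ oracle to compute $s(z')$ for every candidate $z'$ where it is defined. In the second round, query the correlations of the concepts $g_{z',s(z')}$ and of the constant $1$, with tolerance $\epsilon/2$. Output the function with the largest answer.

If $\Pr_D[w=z]\ge\epsilon/2$, the target is among these functions. Otherwise the constant $1$ has correlation at least $1-\epsilon$. In either case the output has correlation at least $1-2\epsilon$, and hence error at most $\epsilon$. ■

### C.2. The Lower Bound

**Proof** [of Theorem 7] We construct the hard distribution, compute the value of a query under it, and then apply Lemma 13.

*A signed weight function.* Let $\omega=\exp(2\pi\sqrt{-1}/N)$, let $J=n^2$, and put
$$\lambda_j=2-2\cos(2\pi j/N),\qquad\beta=\sum_{|j|\le J}\lambda_j.$$
Since $N=n^{c+4}$, we have $2J<N$. Since $0\le\lambda_j\le(2\pi j/N)^2$, for large $n$ we also have
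$$\beta\le8\pi^2J^3/N^2=8\pi^2n^{-2c-2}\le n^{-c}.$$
For $d\in\mathbb Z_N$, define
$$\nu(d)=\mathbf 1[d=1]+\mathbf 1[d=-1]-2\cdot\mathbf 1[d=0]+\frac1N\sum_{|j|\le J}\lambda_j\Big(1+\cos\frac{2\pi jd}{N}\Big).$$
Then $\nu(d)\ge0$ for $d\ne0$, while $\nu(0)=-2+2\beta/N<0$. Put $Z=\sum_d|\nu(d)|$, so that $Z\ge\nu(1)+\nu(-1)\ge2$.

By Fourier inversion on $\mathbb Z_N$, the first three terms of $\nu(d)$ sum to $-\frac1N\sum_{j\in\mathbb Z_N}\lambda_j\omega^{jd}$. Since $\lambda_j=\lambda_{-j}$, the last term equals $\frac1N\big(\beta+\sum_{|j|\le J}\lambda_j\omega^{jd}\big)$. Therefore
$$N\nu(d)=\beta-\sum_{J<j<N-J}\lambda_j\omega^{jd}. \tag{5}$$

*The distribution.* Let $y=s(z)$. Under $D_z$, set $w=z$, choose $x$ uniformly, choose $d$ independently with probability $|\nu(d)|/Z$, and set $t=(\langle y,x\rangle+d)\bmod N$.

Since $0\le\langle y,x\rangle<N$, the label $g_{z,y}$ is $-1$ exactly when $d=0$. Thus the probability of the point $(z,x,t)$ times its label is $B^{-n}\nu(t-\langle y,x\rangle)/Z$.

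*The value of a query.* Let $\psi=\ell\phi$ be a correlational query, and write $\phi_z(x,t)=\phi(z,x,t)$. Let $U$ be the uniform distribution on pairs $(x,t)$. By (5),
$$\mathbb E_{D_z}[\phi\,g_{z,y}]=\frac\beta Z\,\mathbb E_U[\phi_z]-\frac1Z\sum_{J<j<N-J}\lambda_j\,\mathbb E_U\Big[\phi_z(x,t)\,\omega^{jt}\prod_{i=1}^n(\omega^{-jx_i})^{y_i}\Big]. \tag{6}$$
Set $E_z(\psi)=(\beta/Z)\,\mathbb E_U[\phi_z]$. The numbers $\beta$ and $Z$ do not depend on $y$, and each is an explicit sum of polynomially many terms. So condition (i) of Lemma 13 holds by sampling. Condition (iii) holds because $\beta\le n^{-c}$.

*Decoding.* Suppose that the true value differs from $E_z(\psi)$ by at least $\theta$. We have $\sum_{j\in\mathbb Z_N}\lambda_j=2N$ and $Z\ge2$. So for some $j$ with $J<j<N-J$, the corresponding expectation in (6) has modulus at least $\theta/N$.

For every $j$ in this range, $\sin(\pi j/N)\ge2J/N$. Summing a geometric series gives
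$$\big|\mathbb E[\omega^{-jx_1}]\big|\le\frac1{B\sin(\pi j/N)}\le\frac N{2BJ}=\frac1{2n}.$$
Lemma 1 therefore applies with $\xi(v)=\omega^{-jv}$, the function $\phi_z(x,t)\omega^{jt}$ and the threshold $\theta/N$. Run it for each of the fewer than $N$ values of $j$, and take the union of the lists. This takes polynomial time and gives condition (ii).

By Lemma 13, $s$ is listable, and so $\mathsf{RP}=\mathsf{NP}$. ■
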